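# Nearly Tight Bounds on the Evidence Needed to Choose a Winner in a Debate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal must choose between two agents. Each of $N$ items of evidence independently supports the correct agent with probability $(1+\gamma)/2$, where $0<\gamma\le 3/4$, and otherwise supports the other. Both agents see every item, and each may cite at most $k$ items that support its own side. We prove that if the agents speak simultaneously and $\gamma k\ge1$, then every rule has error at least $\exp(-O(\gamma^2k^2\ln(2\gamma k)))$. This holds for every $N$, even with unlimited unverified messages. A rule of Heckett and Conitzer has error at most $3\exp(-\gamma^2k^2/32)$ once $N\ge\max(k^2,16)$. Thus, up to a logarithmic factor, a simultaneous debate with $k$ citations per side is worth $k^2$ random samples. For fixed $\gamma$ and polynomially large $N$, we give a nearly optimal rule that can be applied and played in polynomial time. For any fixed number of alternating speeches without unverified messages, we determine the number of citations needed up to a factor $O(\ln N)$.

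## 1 Introduction

Someone who has to settle a dispute can rarely check all of the evidence. She can check a random sample, or she can let two advocates choose what she checks. The advocates are biased, but they have seen everything, and a good rule can turn their choices into information about the evidence they left out. Heckett and Conitzer [1] formalize the design of such rules and show that the error can be very small when the correct side has many more arguments. How much checking does a debate save, and how does the answer depend on its format? We answer these questions, up to logarithmic factors, for the kind of evidence that motivates their work.

**Running example.** We scale up the example of [1]. A politician deciding on the minimum wage faces $N$ historical cases. Each case independently points to the right decision with probability $(1+\gamma)/2$. If she examines $s\ge1/\gamma^2$ cases herself, she errs with probability $\exp(-\Theta(\gamma^2s))$.

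Instead, she asks two opposed economists, who know all the cases, to file briefs at the same time. A brief may be of any length. It may cite at most $k$ cases favorable to its author, and only these are verified. An economist could use his brief to describe every case, predict his opponent's citations, and answer them in advance. His freedom in choosing citations also grows with $N$. One might therefore expect that a clever rule drives the error to zero as $N$ grows. We show that no rule does, and we find nearly the exact point at which improvement stops.

### 1.1 Related Work

The *design of debate rules* goes back to Glazer and Rubinstein [2]. They compare one-speaker, simultaneous and sequential debates with five items and two citations, and find that sequential debate is best. Chevaleyre and Maudet [3] begin a combinatorial study of this model. Lipman and Seppi [4] show how much can be inferred when claims can be refuted by later speakers.

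Our starting point is [1], which bounds the error in terms of the ratio between the agents' numbers of available actions. Its lower bound under common knowledge is vacuous once that ratio reaches $2$. It also leaves open error bounds for extensive-form debates, and rules that agents can play efficiently.

*AI safety via debate* [5] has the same aim of saving a judge's effort. Kovařík and Carey [6] study debates in which features of the world are revealed. Brown-Cohen et al. [7] and Li et al. [8] bound the number of queries a judge needs. In those two models, what is checked can depend on an exchange between the debaters. In a simultaneous debate, each side must select its evidence before hearing the other.

*Dominating sets in tournaments* underlie the last step of our lower bound. That step is a version of the halving argument used by Ko [9] and Cai [10]. Ben Daniel [11] recently obtained sharp bounds on the probability that a random set of vertices dominates a tournament. This corresponds to actions with no internal structure. In our games the actions overlap, their number is unbounded, and an action's availability can be almost the same for either side. Our reduction from small margins to constant margins uses the device of conditioning on a maximally over-represented set [12, 13].

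The *coin problem* in circuit complexity asks for the direction of a coin's bias. We borrow from it the reduction to approximate majority by random copying [14] and the use of random restrictions [15]. Our results on sequential debates adapt known constructions [16–19] and Håstad's switching lemma [20]. Our main new contribution is the lower bound for simultaneous debates.

### 1.2 Our Results

All results assume that both agents know the scenario and that $\gamma\le3/4$. Unless stated otherwise, the items are independent and agents cite only items on their own side.

Our main result (Theorem 5.2) is that when $\gamma k\ge1$, every policy for a simultaneous debate has error at least
$$\exp\big(-O(\gamma^2k^2\ln(2\gamma k))\big).$$
The bound does not depend on $N$ or on the set of unverified messages. It allows both the principal and the agents to randomize. The policy of [1], suitably tuned, has error at most $3\exp(-\gamma^2k^2/32)$ when $N\ge\max(k^2,16)$. So that policy has the optimal exponent up to a factor $O(\ln(2\gamma k))$. We do not know whether this factor is necessary. For $\gamma\le3/5$ and large $N$, the same bounds hold under the fixed-count prior used in the example of [1].

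The proof has three steps. We first hide the whole bias of the evidence in a random fraction $O(\gamma)$ of the items. We show that, under a very accurate policy, the correct agent can win while citing only $O(\gamma k)$ of these. Next we merge the hidden items into a few blocks, which removes the dependence on $N$, on messages and on mixed strategies. Finally, a halving argument produces two winning briefs that can be filed against each other.

For fixed $\gamma$ and $N\ge k^{C(\gamma)}$, we also give an explicit policy with error $\exp(-\Omega(k^2/\ln k))$. The principal and the correct agent need only polynomial time (Theorem 4.1).

Lastly, we treat $T$ alternating speeches (Theorem 6.1). The table gives the number of verified items per speech needed for error $e^{-\lambda}$. It assumes that $T$ is fixed, that $\lambda\ge C$, and that $N\ge C\lambda/\gamma^2$, where $C$ depends only on $T$.

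| Format | Items to verify | Up to a factor |
|---|---|---|
| Random sampling (classical) | $\lambda/\gamma^2$ | $O(1)$ |
| One speech, no messages | $\lambda/\gamma$ | $O(1)$ |
| Simultaneous, with or without messages | $\sqrt\lambda/\gamma$ | $O(\sqrt{\ln\lambda})$ |
| $T\ge2$ speeches, no messages | $\min\{(\lambda/\gamma)^{1/T},\ \gamma^{-1/(T-1)}\}$ | $O(\ln N)$ |

## 2 Setups

Throughout, $0<\gamma\le3/4$, and $k$ and $N$ are positive integers. We write $-i$ for the opponent of agent $i\in\{1,2\}$. The letters $c,C$ denote positive constants, which are absolute unless we say otherwise.

**Definition 2.1.** A *scenario* is a vector $x\in\{1,2\}^N$. Item $j$ *supports* agent $x_j$, and $X_i(x)$ is the set of items supporting agent $i$. The *desired winner* $i$ is uniform in $\{1,2\}$. The scenario is then drawn from the distribution $P_i$, under which each item independently supports $i$ with probability $(1+\gamma)/2$. We call $\gamma$ the *margin*. Both agents observe $x$, and the principal does not.

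We can now say what the agents and the principal may do.

**Definition 2.2.** In a *simultaneous evidence game*, an *action* is a pair $(S,\mu)$. Here $S$ is a set of at most $k$ *cited* items, and $\mu$ belongs to an arbitrary finite nonempty set of *messages*. The action is *available* to agent $i$ at $x$ if $S\subseteq X_i(x)$. A *policy* $M$, announced in advance, gives each agent's probability of winning for every pair of actions. The two probabilities sum to $1$.

Each agent wants only to win, so each scenario defines a zero-sum game.

**Definition 2.3.** Let $q$ be a *mixed action* of agent $i$ at $x$, that is, a distribution over its available actions. The *loss* of $q$ at $x$ is the probability that $i$ loses, maximized over the actions available to $-i$. Let $L_i(x)$ be the least loss of any such $q$. The *error* of $M$ is
$$e(M)=\tfrac12\,\mathbb E_{x\sim P_1}[L_1(x)]+\tfrac12\,\mathbb E_{x\sim P_2}[L_2(x)].$$

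This is a common knowledge distinguishing debate game in the sense of [1], with the same notion of error. An action that cites nothing serves as the default action.

We will compare it with debates in which the agents take turns.

**Definition 2.4.** In a *$T$-speech evidence game*, the agents alternate for $T$ speeches, starting with agent 1. Each speaker sees the earlier speeches and cites at most $k$ items supporting its own side. There are no messages. A policy maps transcripts to winning probabilities. The error is defined as above, with $L_i(x)$ the probability that $i$ loses under optimal play.

## 3 Initial Observations

We will use two properties of mixed actions repeatedly.

**Remark 3.1.** Suppose $X_i(x')\subseteq X_i(x)$. Any mixed action of agent $i$ at $x'$ is also available at $x$. Its loss at $x$ is no larger, since the opponent has no additional actions there.

**Remark 3.2.** Suppose $q$ has loss at most $\eta$ at $x$. If we condition $q$ on an event of probability at least $\theta$, the result has loss at most $\eta/\theta$ at $x$.

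Our upper bounds use the fact that the desired winner usually has many more sets to cite. Put $n=\lfloor(\frac12-\frac\gamma4)N\rfloor$, and note that $n\ge N/4$ when $N\ge16$. Call $x$ *clear for $i$* if $|X_{-i}(x)|\le n$.

**Lemma 3.3.** *Let $k\le n$ and $K=\binom nk$. Under $P_i$, the scenario is clear for $i$ except with probability at most $e^{-\gamma^2N/8}$. In such a scenario, agent $-i$ can cite at most $K$ sets of size $k$, and agent $i$ can cite at least $e^{\gamma k}K$.*

*Proof.* The first claim is Hoeffding's inequality with deviation $\gamma N/4$. For the second,
$$\binom{N-n}{k}\Big/\binom nk\ \ge\ \Big(\frac{N-n}{n}\Big)^k\ \ge\ \Big(\frac{1+\gamma/2}{1-\gamma/2}\Big)^k\ \ge\ e^{\gamma k}.\qquad\square$$

The next remark explains why Definition 2.4 has no messages.

**Remark 3.4.** With messages, two speeches and one citation implement the majority decision, in the spirit of [4]. Agent 1 must list more than $N/2$ items as its own, and agent 2 wins if it can cite an item on the list. The error then tends to zero as $N$ grows. Theorem 5.2 shows that nothing like this is possible when the agents speak simultaneously.

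## 4 Complexity Results

Let's begin with a simple policy that shows where a quadratic exponent comes from. Agent 1 makes one of many possible claims, each of which takes about $k$ citations to establish. Agent 2 rebuts, in advance, every claim that agent 1 is able to make. A rebuttal takes $O(\ln k)$ citations, so agent 2 has room for $\Omega(k/\ln k)$ of them. To get past these, an incorrect agent 1 must be able to establish that many claims, and each is exponentially unlikely in $k$.

**Theorem 4.1.** *Fix $\gamma$. There are $c,C>0$, depending on $\gamma$, such that for $k\ge C$ and $N\ge k^C$ the simultaneous evidence game has an explicit policy with the following properties. It ignores messages and can be evaluated in time polynomial in $N$. Except with probability $\exp(-ck^2/\ln k)$, the desired winner can find, in polynomial time, an action that defeats every available action of its opponent.*

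*Proof.* Let $a=(1+\gamma)/2$ and $a'=(1-\gamma)/2$, and put
$$d=\Big\lceil\frac{7\ln k}{\ln(a/a')}\Big\rceil,\qquad m=\lfloor k/d\rfloor,\qquad w=\lceil k^3a^{-d}\rceil.$$
For large $k$ we have $m\ge1$.

A *token* belongs to one agent and consists of $w$ disjoint groups of $d$ items. Its owner *holds* the token if some group supports the owner entirely, and *shows* it by citing such a group. The desired winner fails to hold a given token of its own with probability at most $(1-a^d)^w\le e^{-k^3}$. The desired loser holds a given token of its own with probability at most $w(a')^d\le2k^{-4}\le k^{-3}$.

Create $k^2$ *claims*. Each has $m$ tokens belonging to agent 1 and one *rebuttal* token belonging to agent 2. All tokens use disjoint items, which requires $k^2(m+1)wd\le k^C$ items. Agent 1 wins exactly when it shows all $m$ tokens of some claim whose rebuttal agent 2 does not show.

Except with probability $k^3e^{-k^3}$, the desired winner holds all its tokens. Suppose that it does.

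If it is agent 1, it makes a claim whose rebuttal agent 2 does not hold. The probability that no such claim exists is at most $k^{-3k^2}$.

If it is agent 2, it rebuts every claim for which agent 1 holds all $m$ tokens. This is possible unless there are more than $m$ such claims, which has probability at most $(k^2k^{-3m})^{m+1}\le k^{-m^2}$.

Both strategies are found by scanning the tokens. Finally, $m^2\ln k=\Omega(k^2/\ln k)$. $\square$

## 5 Error Bounds

Without the requirement of efficiency, the logarithm can be removed and small margins can be handled. The policy is the highlighting policy of [1, Theorem 5.1]. We only choose its parameter, and we include the short calculation for completeness.

**Theorem 5.1.** *If $N\ge\max(k^2,16)$, then the simultaneous evidence game has a policy that ignores messages and has error at most $3\exp(-\gamma^2k^2/32)$.*

*Proof.* We have $k\le N/4\le n$. Let $\ell=\gamma k$ and $K=\binom nk$. Independently for each agent, highlight each set of $k$ items with probability $e^{-\ell/2}/K$. A highlighted set beats any set that is not highlighted. Every other pairing is decided by an independent fair coin, tossed when the policy is created.

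Fix a scenario that is clear for the desired winner, and let $J=\lceil\ell/4\rceil$. The desired loser can cite $J$ or more highlighted sets with probability at most $e^{-\ell J/2}\le e^{-\ell^2/8}$.

Otherwise it can cite fewer than $\ell/4$. Each $k$-set of the desired winner is then highlighted and beats all of them with probability at least $e^{-3\ell/4}/K$, independently. There are at least $e^\ell K$ such sets. So all of them fail with probability at most $\exp(-e^{\ell/4})\le e^{-\ell^2/32}$.

Scenarios that are not clear contribute at most $e^{-\ell^2/8}$. Some policy is at least as good as the average one. $\square$

This policy ignores the messages and the overlaps between cited sets, and its guarantee does not improve once $N$ exceeds $k^2$. Our main result is that little is lost by this.

**Theorem 5.2.** *Let $0<\gamma\le3/4$ and $t=\lceil10\gamma k\rceil$. For every $N$ and every finite message set, every policy $M$ for the simultaneous evidence game satisfies*
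$$e(M)\ \ge\ 2^{-2500\,t^2\log_2(2t)}.$$
*In particular, if $\gamma k\ge1$, then $e(M)\ge\exp(-C\gamma^2k^2\ln(2\gamma k))$.*

We have not optimized the constants. The proof needs two lemmas.

Fix $M$, an agent $i$ and a number $\eta>0$, and consider the following experiment. Each item is independently *pivotal* with probability $p=4\gamma/3$. A pivotal item supports $i$ with probability $9/10$, and any other item supports $i$ with probability $1/2$. Let $x$ be the resulting scenario and $Z$ the set of pivotal items.

Call $(x,Z)$ *bad for $i$* if agent $i$ has no mixed action at $x$ that has loss at most $2\eta$ and always cites at most $t$ pivotal items. Let $b_i$ be the probability of this event.

A strategy chosen without knowledge of $Z$ usually cites fewer than $t$ pivotal items. However, it can exceed $t$ with probability $e^{-O(t)}$, and we need a failure probability smaller than $e^{-t^2}$. To get this, we use the fact that the experiment favors $i$ slightly more than $P_i$ does. We show that if pivotal items are hard to avoid, then removing a few items destroys every good strategy.

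**Lemma 5.3.** $\ \mathbb P_{x'\sim P_i}[L_i(x')>\eta]\ \ge\ (b_i/2)^7.$

*Proof.* Badness depends on $Z$ only through $\Sigma=Z\cap X_i(x)$. Conditional on $x$, the set $\Sigma$ contains each item of $X_i(x)$ independently with probability
$$\rho=\frac{0.9p}{0.5+0.4p}\le2.4\gamma.$$
Fix $x$, and let $b$ be the conditional probability that $\Sigma$ is bad. Suppose $b>0$ and put $D=\log_2(2/b)$. Call $I\subseteq X_i(x)$ *blocking* if every mixed action of agent $i$ at $x$ that never cites an item of $I$ has loss greater than $\eta$.

We claim that, with conditional probability at least $b/2$, the set $\Sigma$ contains a blocking set of size at most $D$. Let $\mathcal F$ be the family of bad sets that contain no such blocking set. If the claim fails, then $\mathbb P[\Sigma\in\mathcal F]\ge b/2$. Choose $I\subseteq X_i(x)$ to maximize
$$\varphi(I)=\frac{\mathbb P[\Sigma\in\mathcal F\text{ and }I\subseteq\Sigma]}{(2\rho)^{|I|}}.$$
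Then $b/2\le\varphi(\emptyset)\le\varphi(I)\le2^{-|I|}$, so $|I|\le D$. Since $\varphi(I)>0$, some member of $\mathcal F$ contains $I$, and hence $I$ is not blocking. Let $q$ be a mixed action that avoids $I$ and has loss at most $\eta$.

Draw $\Sigma$ conditional on $\Sigma\in\mathcal F$ and $I\subseteq\Sigma$. Each $j\in X_i(x)\setminus I$ then lies in $\Sigma$ with probability
$$2\rho\,\varphi(I\cup\{j\})/\varphi(I)\le2\rho.$$
If $(S,\mu)$ is drawn independently from $q$, it follows that $\mathbb E|S\cap\Sigma|\le2\rho k\le t/2$. So some fixed $\Sigma\in\mathcal F$ has $\mathbb E_q|S\cap\Sigma|\le t/2$. By Markov's inequality, $q$ gives probability at least $1/2$ to the event $|S\cap\Sigma|\le t$. Conditioning on this event gives loss at most $2\eta$, by Remark 3.2. Thus $\Sigma$ is not bad, a contradiction. This proves the claim.

Now form $x'$ from $x$ by handing each item of $\Sigma$ to agent $-i$, independently with probability $1/36$. Without any conditioning, the items of $x'$ are independent, and each supports $i$ with probability
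$$\tfrac12+0.4p-\tfrac{0.9p}{36}=\tfrac12+\tfrac{3p}8=\tfrac{1+\gamma}2.$$
So $x'\sim P_i$.

If all of a blocking set is handed over, then $L_i(x')>\eta$ by Remark 3.1. Given $x$, this happens with probability at least
$$\frac b2\cdot36^{-D}\ \ge\ \frac b2\cdot64^{-D}=\Big(\frac b2\Big)^7.$$
This lower bound is trivial when $b=0$. Averaging over $x$ and using convexity completes the proof. $\square$

The second lemma is purely combinatorial. Put
$$B=10\,\lceil30t^2\log_2(2t)\rceil\ \le\ 310\,t^2\log_2(2t).$$
Let $U_i$ be the set of vectors in $\{1,2\}^B$ with exactly $9B/10$ coordinates equal to $i$.

**Lemma 5.4.** *Suppose each $u\in U_1\cup U_2$ is assigned a set $F(u)$ of at most $t$ coordinates. Then some $u\in U_1$ and $v\in U_2$ agree on $F(u)\cup F(v)$.*

*Proof.* Suppose not. Call the restriction of $u$ to $F(u)$ the *certificate* of $u$. There are at most $(2B+1)^t$ certificates. For a partial assignment $\sigma$, let $\mathcal C_i(\sigma)$ be the set of certificates of those $u\in U_i$ that extend $\sigma$. These sets can only shrink when $\sigma$ is extended. Both are nonempty whenever $\sigma$ fixes at most $B/10$ coordinates.

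Take such a $\sigma$, and take $y\in\mathcal C_1(\sigma)$ and $z\in\mathcal C_2(\sigma)$. Each is consistent with $\sigma$. The two statements
$$y\in\mathcal C_1(\sigma\cup z),\qquad z\in\mathcal C_2(\sigma\cup y)$$
cannot both hold. Otherwise there would be $u\in U_1$ with certificate $y$ and $v\in U_2$ with certificate $z$, both extending $y$ and $z$. They would agree on $F(u)\cup F(v)$.

So one of the two statements holds for at most half of the pairs $(y,z)$. If it is the first, some $z$ has $|\mathcal C_1(\sigma\cup z)|\le\frac12|\mathcal C_1(\sigma)|$. The other case is symmetric. In either case, fixing at most $t$ more coordinates reduces the product $|\mathcal C_1|\,|\mathcal C_2|$ by at least half.

Start with the empty assignment and repeat this step $h=\lfloor2t\log_2(2B+1)\rfloor+1$ times. Since $2B+1\le621t^3\le(2t)^{10}$, we fix at most
$$ht\le21t^2\log_2(2t)\le B/10$$
coordinates, so both sets stay nonempty throughout. But their product ends at most $(2B+1)^{2t}2^{-h}<1$, a contradiction. $\square$

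We are now ready to combine the lemmas.

*Proof of Theorem 5.2.* Put $\eta=2^{-B-3}$. We first show that $b_i\ge2^{-B}$ for some $i$. Suppose not.

Choose the pivotal set $Z$ as above. Give each non-pivotal item a uniformly random side, and put each pivotal item into one of $B$ *blocks* uniformly at random. All these choices are independent. For $u\in\{1,2\}^B$, let $x(u)$ be the scenario in which the items of block $j$ support $u_j$ and the non-pivotal items keep their sides.

For a fixed $u\in U_i$, each pivotal item independently supports $i$ with probability $9/10$. So $(x(u),Z)$ has exactly the distribution used to define $b_i$. There are at most $2^B$ vectors $u$. By a union bound, we can fix the random choices so that, for both $i$ and all $u\in U_i$, the pair $(x(u),Z)$ is not bad for $i$.

Thus, for each $u\in U_i$, agent $i$ has a mixed action at $x(u)$ with loss at most $2\eta$ that cites at most $t$ pivotal items. The set of blocks touched by its citations takes at most $2^B$ values. Let $F(u)$ be the most likely value, so $|F(u)|\le t$. Conditioning on that value gives a mixed action $q_u$ with loss at most $2\eta\cdot2^B=1/4$.

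By Lemma 5.4, some $u\in U_1$ and $v\in U_2$ agree on $F(u)\cup F(v)$. Every item cited under $q_u$ or $q_v$ is non-pivotal or lies in one of these blocks. It therefore supports the same agent in $x(u)$ and in $x(v)$. So $q_u$ and $q_v$ are both available in both scenarios.

Play $q_u$ against $q_v$. The guarantee at $x(u)$ says that agent 1 loses with probability at most $1/4$. The guarantee at $x(v)$ says the same of agent 2. The policy sees only the actions, and somebody must lose, so this is a contradiction.

Hence $b_i\ge2^{-B}$ for some $i$, and Lemma 5.3 gives
$$e(M)\ \ge\ \frac\eta2\Big(\frac{b_i}2\Big)^7\ \ge\ 2^{-8B-11}\ \ge\ 2^{-2500\,t^2\log_2(2t)}.\qquad\square$$

We can now tell the politician how many citations to request.

**Corollary 5.5.** *If $\lambda\ge C$ and $N\ge C\lambda/\gamma^2$, then the least $k$ for which a simultaneous policy has error at most $e^{-\lambda}$ satisfies*
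$$\frac c\gamma\sqrt{\frac\lambda{\ln\lambda}}\ \le\ k\ \le\ \Big\lceil\frac{8\sqrt\lambda}\gamma\Big\rceil.$$

*Proof.* Theorem 5.1 gives the upper bound. Theorem 5.2 forces $t=\Omega(\sqrt{\lambda/\ln\lambda})$. For large $\lambda$ this implies $t\ge2$, and then $t\le20\gamma k$. $\square$

In the example of [1], the number of cases on each side is known in advance, and some cases support nobody. The same bounds hold under that prior.

**Corollary 5.6.** *Suppose that exactly $(1+\gamma)N/2$ items support the desired winner, exactly $(1-\gamma)N/2$ support the desired loser, and any fixed number of further items support neither. Suppose all such arrangements are equally likely. If $\gamma\le3/5$, $\gamma k\ge1$ and $N\ge Ck^2\ln(2\gamma k)$, then the least error of a simultaneous policy lies between $\exp(-O(\gamma^2k^2\ln(2\gamma k)))$ and $3\exp(-\gamma^2k^2/32)$.*

*Proof.* The proof of Theorem 5.1 uses only the numbers of sets the agents can cite, so the upper bound is unchanged.

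For the lower bound, condition on the set of items that support nobody, and let $e'$ be the conditional error. Apply the same policy to $N$ independent items with margin $5\gamma/4\le3/4$. Except with probability $e^{-\gamma^2N/32}$, the desired winner has at least $(1+\gamma)N/2$ items. A uniformly random subset of that size then has the fixed-count distribution. By Remark 3.1, the error with independent items is at most $e'+e^{-\gamma^2N/32}$. For large $C$, the second term is at most half the bound of Theorem 5.2. $\square$

**Remark 5.7.** Suppose agents may cite items of either side, and the principal learns the side of every cited item. The error is still at least $\exp(-O(k^2\ln(2k)))$, which is again nearly tight for fixed $\gamma$. To see this, take $t=k$ and $p=5\gamma/4$, so that $x(u)\sim P_i$ for $u\in U_i$. Badness now just means $L_i(x)>2\eta$, so $b_i\le e(M)/\eta$ by Markov's inequality. This replaces Lemma 5.3, and the rest of the proof of Theorem 5.2 applies.

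## 6 Sequential Debates

We now let the agents take turns. A speech can then select one of $N^{\Theta(k)}$ challenges for the opponent to meet. Each extra speech multiplies the error exponent by about $k\ln N$, until the margin has been amplified to a constant. Beyond that point, high confidence is almost free.

**Theorem 6.1.** *For each $T\ge1$ there are $c,C>0$ such that the following hold for the $T$-speech evidence game. Suppose $\lambda\ge4$ and $N\ge C\lambda/\gamma^2$, and put $s=k\ln N$.*

1. *If some policy has error at most $e^{-\lambda}$, then either $\gamma ks^{T-1}\ge c\lambda$, or $T\ge2$ and $\gamma ks^{T-2}\ge c$.*
2. *Such a policy exists if $T=1$ and $k\ge3\lambda/\gamma$. It also exists if $T\ge2$, $16\le k\le\sqrt N$, and either $\gamma ks^{T-1}\ge C\lambda$ or $\gamma ks^{T-2}\ge C\ln\lambda$.*

*Proof.* Part 1 uses random restrictions to reduce the game to a single speech, as in [15]. Part 2 builds a random game tree one speech at a time, following [16–19]. The complete proofs are in Appendix A. $\square$

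**Corollary 6.2.** *Fix $T$, and suppose $\lambda\ge4$ and $N\ge C\lambda/\gamma^2$ for a sufficiently large $C=C(T)$. For $T=1$, the least $k$ that achieves error $e^{-\lambda}$ is $\Theta(\lambda/\gamma)$. For $T\ge2$, it is within a factor $O(\ln N)$ of*
$$\min\{(\lambda/\gamma)^{1/T},\ \gamma^{-1/(T-1)}\}.$$

*Proof.* The lower bounds and the case $T=1$ follow directly from Theorem 6.1. For $T\ge2$, take $k$ to be a large constant multiple of either $(\lambda/\gamma)^{1/T}$ or $((\ln\lambda)/\gamma)^{1/(T-1)}$, rounded up. Both are $O(\sqrt\lambda/\gamma)$, so they are at most $\sqrt N$. Now apply part 2, using $s\ge k$ and $\ln\lambda\le\ln N$. $\square$

For example, fix $\lambda$ and let $\gamma$ be a large constant multiple of $N^{-1/2}$. A politician who samples must then examine $\Theta(N)$ cases. Simultaneous briefs need $\Theta(\sqrt N)$ citations, however long the briefs are. A speech followed by a reply needs only $N^{1/4}$, up to a logarithmic factor. The advantage of sequential debate that Glazer and Rubinstein [2] found with five items thus becomes a polynomial gap in our model.

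## 7 Future research

The most immediate question is whether the factor $\ln(2\gamma k)$ in Theorem 5.2 can be removed. It enters only through Lemma 5.4. Proving that lemma with $B=O(t^2)$ would show that the highlighting policy has the optimal exponent up to a constant.

When agents may cite evidence for either side, Remark 5.7 is nearly tight only for fixed margins, because Lemma 5.3 relies on monotonicity. It would also be useful to have an efficient policy that remains nearly optimal as $\gamma\to0$.

Finally, our lower bounds treat unverified claims as information that the principal cannot check. If she may also examine a few items of her own choosing after reading the briefs, how should she divide her effort between those items and the agents' citations?

## A Theorem 6.1 Proof Details

### A.1 Part 1

We may assume that the policy is deterministic. Indeed, for $z$ uniform in $[0,1]$, consider the policy that lets agent 1 win exactly when its original winning probability exceeds $z$. Thresholding commutes with maxima and minima, so the original error is the average of the errors of these policies.

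Let $f(x)=1$ if agent 1 wins at $x$ under optimal play, and $f(x)=0$ otherwise. A *DNF of width $w$* is a disjunction of terms, each of which specifies the sides of at most $w$ items.

**Lemma A.1.** *If $f$ is a DNF of width $w$ and the margin is $\theta\le3/4$, then the error is at least $\frac12e^{-3\theta w}$.*

*Proof.* Draw $x\sim P_1$. Let agent 1 keep each of its items independently with probability $\frac{1-\theta}{1+\theta}\ge e^{-3\theta}$, and hand the others to agent 2. The result has distribution $P_2$. A term satisfied by $x$ remains satisfied with probability at least $e^{-3\theta w}$. So if $a=P_1[f=1]$, the error is at least $\frac12(1-a+ae^{-3\theta w})\ge\frac12e^{-3\theta w}$. $\square$

For $T=1$, the function $f$ is a DNF of width $k$. Hence $3\gamma k\ge\lambda-\ln2\ge\lambda/2$, as required.

Now let $T\ge2$. A *$p$-restriction* leaves each item free with probability $p$ and otherwise fixes its side uniformly, independently across items. We use the switching lemma ([20]; see [21, Section 4.4]) in the following form. After a $p$-restriction, a DNF of width $w$ has decision-tree depth at least $D$ with probability at most $(5pw)^D$.

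For a sequence $\tau$ of at most $T$ sets, each of size at most $k$, let $f_\tau(x)$ indicate that agent 1 wins the game that remains after $\tau$. When $\tau$ has length $T$, the function $f_\tau$ is constant. Otherwise, according to whether agent 1 or agent 2 speaks next,
$$f_\tau=\bigvee_S\big([S\subseteq X_1]\wedge f_{\tau S}\big)\qquad\text{or}\qquad\neg f_\tau=\bigvee_S\big([S\subseteq X_2]\wedge\neg f_{\tau S}\big).$$
So if every $f_{\tau S}$ has decision-tree depth at most $d$, then $f_\tau$ or $\neg f_\tau$, respectively, is a DNF of width $k+d$.

Put $D=\lceil kT\log_2(N+1)\rceil+1$, so that $D=O(s)$. Apply a $\frac1{10k}$-restriction to reduce the functions with $|\tau|=T-1$ to depth at most $D$. The functions one level up, or their negations, then have width at most $2D$. Apply $T-2$ further $\frac1{20D}$-restrictions, one for each of the lengths $T-2,\dots,1$.

At each stage, each function fails to simplify with probability at most $2^{-D}$. There are at most $(N+1)^{kT}\le2^{D-1}$ such functions in total. The restrictions compose to a $p$-restriction with
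$$1/p=10k(20D)^{T-2}.$$
With probability at least $1/2$, this restriction turns $f$ into a DNF of width $2D$.

If $\gamma>p/2$, then $\gamma ks^{T-2}\ge c$ and we are done. Otherwise, we can sample $P_i$ by applying the restriction and then giving the free items margin $\theta=\gamma/p\le1/2$ in favor of $i$. Lemma A.1 gives
$$e^{-\lambda}\ \ge\ \tfrac14\exp(-6\gamma D/p).$$
Since $\lambda\ge4$, we get $6\gamma D/p\ge\lambda/2$, and so $\gamma ks^{T-1}\ge c\lambda$. $\square$

### A.2 Part 2

For $T=1$ we may reduce $k$ to $\lceil3\lambda/\gamma\rceil$. In all cases, taking $C$ large then ensures $N\ge256$ and $k\le N/4\le n$. Let $K=\binom nk$.

An *$(\alpha,\beta)$-test of length $j$ for agent $i$* is a distribution over deterministic $j$-speech policies in which $i$ speaks first, with the following properties under optimal play:

- In every scenario that is clear for $i$, agent $i$ loses with probability at most $e^{-\beta}$.
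- In every scenario that is clear for $-i$, agent $i$ loses with probability at least $e^{-\alpha}$.

A test remains valid if $\alpha$ is increased.

It suffices to find a $(2\lambda e^{-3\lambda},2\lambda)$-test of length $T$ for agent 1. Since $2\lambda\le e^\lambda$, such a test errs with probability at most $e^{-2\lambda}$ in any scenario that is clear for the desired winner. By Lemma 3.3, the other scenarios have probability at most $e^{-2\lambda}$ when $N\ge16\lambda/\gamma^2$. So some policy has error at most $2e^{-2\lambda}\le e^{-\lambda}$.

**One speech.** Accept each $k$-set independently with probability $1-e^{-\alpha/K}$, and let the speaker win exactly when it cites an accepted set. By Lemma 3.3, this is an $(\alpha,e^{\gamma k}\alpha)$-test for every $\alpha>0$. This settles $T=1$.

**Adding a speech.** Now suppose $T\ge2$ and $16\le k\le\sqrt N$. Then
$$K\ge(n/k)^k\ge(\sqrt N/4)^k\ge N^{k/4}.$$
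Put $\sigma=\frac12\ln K$. We have $\sigma\ge s/8\ge1$, and also $K^{1/4}\ge N$ and $K^{1/4}\ge\ln(2K)$.

Say that length $j$ has *gain* $g\ge0$ if, for both agents and every $\beta\in[1,\sqrt K]$, there is an $(e^{-g}\beta,\beta)$-test of length $j$. A length with gain $g$ also has every smaller nonnegative gain. Length 1 has gain $\gamma k$.

**Lemma A.2.** *If length $j$ has gain $g\le\sigma/2$, then length $j+1$ has gain $(e^g-1)\sigma$.*

*Proof.* Let $H(z)=-\ln(1-e^{-z})$ for $z>0$. This function is decreasing and is its own inverse. The function $e^zH(z)=\sum_{m\ge1}e^{-(m-1)z}/m$ is also decreasing.

Given $\beta\in[1,\sqrt K]$, put $\alpha=H(\beta/K)$. Since $z/2\le1-e^{-z}\le z$ for $0<z\le1$, we have $\sigma\le\alpha\le\ln(2K)$. Hence $e^g\alpha\in[1,\sqrt K]$, and there is an $(\alpha,e^g\alpha)$-test of length $j$ for agent $-i$.

Attach an independent copy of this test to every $k$-set. Agent $i$ must open by citing a $k$-set, or else it loses. Play then continues in the attached copy.

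If the scenario is clear for $i$, then $i$ has at least $K$ choices. Each wins with probability at least $e^{-\alpha}$, independently. So $i$ loses with probability at most $(1-e^{-\alpha})^K=e^{-KH(\alpha)}=e^{-\beta}$.

If the scenario is clear for $-i$, then $i$ has at most $K$ choices. Each wins with probability at most $\exp(-e^g\alpha)$. So $i$ loses with probability at least $\exp(-KH(e^g\alpha))$. Finally,
$$KH(e^g\alpha)\ \le\ e^{-(e^g-1)\alpha}KH(\alpha)\ \le\ e^{-(e^g-1)\sigma}\beta.\qquad\square$$

Since $e^g-1\ge g$, induction shows that length $T-1$ has gain
$$g=\min\{\gamma k\sigma^{T-2},\ \sigma/2\}.$$
Length $T$ therefore has gain $(e^g-1)\sigma$. We check that this is at least $3\lambda$.

If $g=\sigma/2$, then $e^g=K^{1/4}\ge N\ge4\lambda$, which suffices. Otherwise $g=\gamma k\sigma^{T-2}$. For $C\ge3\cdot8^{T-1}$, the first hypothesis of part 2 gives $g\sigma\ge3\lambda$, and the second gives $e^g\ge\lambda^2\ge4\lambda$. Either suffices.

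Taking $\beta=2\lambda\le\sqrt K$ yields the required test. $\square$
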